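\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\M}{\mathfrak{M}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathrel{\mathsf{U}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\size}[1]{\lVert #1\rVert}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\He}{H}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\wid}{wid}
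\DeclareMathOperator*{\opt}{opt}

\title{The Price of Approximate Synchronous Composition\\ of Interval MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synchronous product of interval MDPs is in general not an interval MDP, and the standard exact way of turning it into one is exponential in the branching. We study how large an interval MDP with auxiliary states must be to reproduce, up to an additive error $\eps$, the optimal probabilities of PCTL path formulas with step bound $h$ in the product. The answer is governed by $\tau=h/\eps^2$ and by the \emph{width}, the largest sum of upper bounds in one transition. For two components of width at most $w\ge2$, it suffices to enlarge the product by a factor $w^{O(\tau\log(w\tau))}$, \emph{independent of the size and the branching} of the components. A similar bound holds for any fixed number of components. If $w$ is large, $\eps\le1/24$ and $\tau\le w^{1/5}$, we show that the worst-case factor for two components is $w^{\Theta(\tau\log w)}$. For unbounded until and any fixed $\eps<1/2$, components with $n+1$ states and width at most $2$ can require size $2^{n^{1/5}}$. The lower bounds are unconditional, and all results hold for both the cooperative and the competitive resolution of non-determinism.
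\end{abstract}

\section{Introduction}

Interval Markov decision processes (IMDPs)~\cite{GLD,PLSS} describe systems whose transition probabilities are known only up to lower and upper bounds. In every step a \emph{scheduler} selects an action, and \emph{nature} selects a distribution within the bounds. The two pursue the same goal in verification (the \emph{cooperative} setting) and opposite goals in control and parameter synthesis (the \emph{competitive} setting)~\cite{HHK}. Intervals are popular because they are easy to estimate and because nature's best choice is found by sorting.

Large models, however, are assembled from components, and intervals do not survive synchronisation. When two uncertain transitions are taken together, nature chooses a product $\mu\otimes\nu$ of distributions, and interval bounds cannot express this independence. Hashemi, Hatefi and Kr\v{c}\'al~\cite{HHK} therefore do not let uncertain transitions synchronise. They remark that auxiliary states can move the uncertainty to unsynchronised transitions, and they name a systematic treatment of composition as an open direction.

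The remark leaves the cost open. One can let nature first select a corner of the polytope of feasible distributions and then synchronise with fixed probabilities. This is exact, but a transition with $f$ successors can have exponentially many corners. The obvious cheap translations change the probabilities.

\begin{example}\label{ex:coins}
Two coins are tossed synchronously, and each shows heads with a probability in $[\frac14,\frac34]$. The largest probability that they agree is $\frac58$. Multiplying the bounds gives each of the four outcomes the interval $[\frac1{16},\frac9{16}]$, and the answer becomes $\frac78$. Tossing the coins one after the other, through an auxiliary state, lets nature react to the first outcome. The answer then becomes $\frac34$.
\end{example}

\paragraph{Our contribution}
We bound the size of the smallest IMDP that reproduces the product up to an error $\eps$ for path formulas with step bound $h$. The relevant parameter turns out to be the \emph{width}, the largest sum of the upper bounds of a transition. For instance, if all probabilities are known up to a factor of two, then the width is at most two, however large the branching is. Let $w\ge2$ bound the width and let $\tau=h/\eps^2$.
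\begin{enumerate}
\item Two components can be composed with a size overhead of $w^{O(\tau\log(w\tau))}$ over the product, and any fixed number of components can be treated similarly (Theorem~\ref{thm:upper}). Thus, for fixed width, step bound and error, \emph{composition costs only a constant factor}. One IMDP serves both the cooperative and the competitive setting.
\item For two components this is optimal up to the constant in the exponent, provided that $w$ is large, $\eps\le1/24$ and $\tau\le w^{1/5}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). The lower bound allows arbitrary auxiliary states, including cycles and choices of either player.
\item The step bound cannot be dropped. For unbounded until, every fixed error below $1/2$ requires size $2^{n^{1/5}}$ for some components with $n+1$ states and width at most two (Theorem~\ref{thm:unbounded}).
\end{enumerate}

\paragraph{Related work}
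Abstract probabilistic automata~\cite{APA} obtain closure under composition by admitting polynomial constraints. Hashemi, Hermanns and Turrini~\cite{HHT} stay within IMDPs by taking the interval hull of the product, which adds spurious distributions. Mathiesen, Haesaert and Laurenti~\cite{MHL} keep the marginal intervals separate. Schnitzer, Abate and Parker~\cite{SAP} give an exact reformulation by corners and polynomial-size McCormick relaxations. We are not aware of a published construction that reaches a prescribed error with overhead independent of the branching, or of a published lower bound for composition by means of auxiliary states.

Our construction builds on sampling arguments for bilinear problems, which typically give quasi-polynomial bounds~\cite{LMM,AIM}. In particular, Lemma~\ref{lem:decoy} is the chain-rule argument of Brand\~ao and Harrow~\cite{BH}, with the width in place of the alphabet size. The dependence on the branching is removed by a small family of sampled transitions. This is in the spirit of subsampling for dense problems~\cite{AVKK} and uses the correspondence between samplers and extractors~\cite{Zuc}.

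Our lower bound uses the approximation method for monotone circuits~\cite{Raz,AB}, its extension to real-valued gates~\cite{Pud}, and Rossman's closure with respect to a random graph~\cite{Ros}. The closest published results are the clique bounds of Cavalar, Kumar and Rossman~\cite{CKR} and of B{\l}asiok and Meierh\"ofer~\cite{BM}. The latter also exhibit a size of the form $w^{\Theta(\log w)}$, for Boolean circuits that tell a random graph from a clique on a $1/w$ fraction of the vertices. We have to handle cyclic real-valued computation, and to obtain the factor $\eps^{-2}$ we plant a slightly denser submatrix instead of a clique.

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:results} defines the problem and states the results. The construction is given in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

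All distributions are on finite sets. We write $\TV$ for the total variation distance, $\KL$ for the relative entropy (in nats), and $\He(\xi,\eta)=\lVert\sqrt\xi-\sqrt\eta\rVert_2$ for the Hellinger distance. We use the standard facts that $\He$ is a metric, that $\He^2\le\KL$ and $\He^2\le2\TV$, and that $\TV$, $\KL$ and $\He^2$ are jointly convex. Applied to compact sets, $\TV$ and $\He$ denote the Hausdorff distances.

For compact sets $\cP,\cQ$ of distributions, $\cP\otimes\cQ$ is the \emph{convex hull} of $\{\mu\otimes\nu\mid\mu\in\cP,\nu\in\cQ\}$, and $\wid(\cQ)=\sum_y\max_{\nu\in\cQ}\nu(y)$.

\subsection{Interval Markov Decision Processes}

\begin{definition}[IMDP]
An IMDP $\M$ has a finite set $S$ of states, an initial state, a labelling of the states by sets of atomic propositions, and a finite non-empty set of actions in each state. A \emph{transition}, i.e.\ a state $s$ with an action $a$, has bounds $l,u\colon S\to[0,1]$ for which the polytope $\cE^{s,a}$ of distributions $\mu$ with $l\le\mu\le u$ is non-empty.
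\end{definition}

The \emph{branching} of a transition is the number of states $s'$ with $u(s')>0$, and its \emph{width} is $\sum_{s'}u(s')$. The \emph{size} $\size\M$ is the sum of the branchings of all transitions, i.e.\ the number of edges. The width of $\M$ is the largest width of a transition. Uncertainty is resolved dynamically: in each step, the scheduler picks $a$ and nature picks $\mu\in\cE^{s,a}$, both depending on the history.

For a polytope $\cE$ given by bounds $l,u$ and for $v\in[0,1]^S$, the maximum of $\mu\cdot v$ is attained by starting from $l$ and filling up the states in decreasing order of $v$~\cite{GLD}. Hence
\begin{equation}\label{eq:greedy}
\max_{\mu\in\cE}\mu\cdot v=\int_0^1\overline\cE(\{v>\theta\})\,d\theta,
\qquad\text{where}\quad
\overline\cE(T)=\min\{u(T),\,1-l(S\setminus T)\}.
\end{equation}

\subsection{Probabilistic Computation Tree Logic (PCTL)}

The path formulas of PCTL~\cite{HJ} are $\X\varphi$, $\varphi_1\U^{\le j}\varphi_2$ and $\varphi_1\U\varphi_2$, where the bound $j$ counts steps. We take their arguments to be propositional. A path formula has four \emph{values}, namely its optimal probabilities when each of the two players either maximises or minimises. The two values in which the players agree are \emph{cooperative}, and the other two are \emph{competitive}. In each semantics of~\cite{HHK}, a probabilistic operator compares one of these values with its threshold.

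Nature may be restricted to corners, so these are values of finite turn-based stochastic reachability games. They do not depend on the order of the two optimisations, and they form the least solution of the Bellman equations~\cite{Con,CH}.

\section{Composition of Interval Markov Decision Processes}\label{sec:results}

Let $\M_1,\dots,\M_N$ be IMDPs over disjoint sets of propositions. The states and actions of the \emph{synchronous product} $\M_1\otimes\dots\otimes\M_N$ are tuples, and the label of a state is the union of the labels of its components. When $(a_1,\dots,a_N)$ is taken in $(s_1,\dots,s_N)$, nature picks $\mu_c\in\cE^{s_c,a_c}$ for every $c$, and the next state has distribution $\mu_1\otimes\dots\otimes\mu_N$. The values do not change if nature may use the convex hull $\cE^{s_1,a_1}\otimes\dots\otimes\cE^{s_N,a_N}$. The product has $\prod_c\size{\M_c}$ edges.

To express the product by an IMDP, we let some states be \emph{auxiliary}. The other states, among them the initial one, are \emph{visible}. Path formulas are evaluated on the subsequence of visible states of a path. If this subsequence is finite, the witness of the formula must lie within it.

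\begin{definition}[Implementation]
An IMDP $\C$ with auxiliary states is a \emph{cooperative $(h,\eps)$-implementation} of a product if, for all formulas $\X\varphi$ and $\varphi_1\U^{\le j}\varphi_2$ with $j\le h$, each cooperative value in the initial state of $\C$ differs by at most $\eps$ from the corresponding value of the product. For $h=\infty$ we require this for the formulas $\varphi_1\U\varphi_2$ instead. \emph{Competitive} implementations are defined in the same way with the competitive values.
\end{definition}

Throughout, $\tau=h/\eps^2$ for an integer $h\ge1$, and the constants hidden in asymptotic notation are absolute.

\begin{theorem}\label{thm:upper}
Let $N\ge2$, $w\ge2$ and $0<\eps\le1/2$. For all IMDPs $\M_1,\dots,\M_N$ of width at most $w$ there is an IMDP $\C$ with
\[
\size\C\;\le\;w^{O(N^5\,\tau\log(w\tau))}\cdot\size{\M_1}\cdots\size{\M_N}
\]
that is both a cooperative and a competitive $(h,\eps)$-implementation of their product. Its visible states are the states of the product, and the error bound holds in each of them and for every labelling.
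\end{theorem}

The last sentence extends the result to nested formulas with step bounds at most $h$. If in the product no probabilistic subformula has, in any state, a value within $\eps$ of its threshold, then by induction both models satisfy the formula in the same visible states.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, $0<\eps\le1/24$ and $\tau\le n^{1/5}$. There are IMDPs $\M_1,\M_2$, each with $n+1$ states, one action and width at most $n/2$, such that every cooperative and every competitive $(h,\eps)$-implementation of $\M_1\otimes\M_2$ has size $n^{\Omega(\tau\log n)}$.
\end{theorem}

The \emph{overhead} of an implementation $\C$ of $\M_1\otimes\M_2$ is $\size\C/(\size{\M_1}\size{\M_2})$. Taking $N=2$ in Theorem~\ref{thm:upper} and $n=\lceil w\rceil$ in Theorem~\ref{thm:lower} determines it.

\begin{corollary}\label{cor:tight}
Let $w$ be sufficiently large, $0<\eps\le1/24$ and $h/\eps^2\le w^{1/5}$. In both settings, the least overhead of an $(h,\eps)$-implementation, in the worst case over all pairs of IMDPs of width at most $w$, is $w^{\Theta(h\log w/\eps^2)}$.
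\end{corollary}

Without a step bound, small width does not help.

\begin{theorem}\label{thm:unbounded}
Fix $\eps<1/2$ and let $n$ be sufficiently large. There are IMDPs $\M_1,\M_2$, each with $n+1$ states, one action and width at most $2$, such that for $h\in\{n^4,\infty\}$ every cooperative and every competitive $(h,\eps)$-implementation of $\M_1\otimes\M_2$ has size at least $2^{n^{1/5}}$.
\end{theorem}

\section{Construction}\label{sec:upper}

In this section, we prove Theorem~\ref{thm:upper}.

\begin{example}
Return to Example~\ref{ex:coins}. Toss the first coin $k$ times, then toss the second coin, and only then decide at random which of the $k$ tosses counts. The other tosses are \emph{decoys}: nature sees them all but does not know which one to react to. For $k=2$ the largest probability of agreement drops from $\frac34$ to $\frac34\cdot\frac34+\frac14\cdot\frac12=\frac{11}{16}$.

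For a transition with branching $f$, storing $k$ outcomes takes about $f^k$ states. We therefore begin by choosing at random a \emph{pool}, a transition with few successors, and draw all $k$ outcomes from it. Nature sees the pool too. The main point of the proof is that a number of pools linear in $f$ makes this information nearly useless.
\end{example}

\subsection{Decoys and pools}

\begin{lemma}\label{lem:decoy}
Let $\cP,\cQ$ be convex compact sets of distributions. Let $X_1,\dots,X_k,Y$ be random variables such that the law of each $X_t$ given $X_{<t}$ lies in $\cP$, and the law of $Y$ given $X_{\le k}$ lies in $\cQ$. Let $J$ be independent and uniform in $\{1,\dots,k\}$. Then the law $\xi$ of $(X_J,Y)$ satisfies $\He^2(\xi,\eta)\le\frac1k\ln\wid(\cQ)$ for some $\eta\in\cP\otimes\cQ$.
\end{lemma}

\begin{proof}
Given $X_{<t}$, the laws of $X_t$ and $Y$ lie in $\cP$ and, by convexity, in $\cQ$. Let $\eta$ be the average of the product of these two laws over $t$ and $X_{<t}$. Joint convexity and the chain rule for mutual information give
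\[
\KL(\xi\,\|\,\eta)\le\frac1k\sum_{t=1}^kI(X_t;Y\mid X_{<t})=\frac1k\,I(X_{\le k};Y).
\]
The last mutual information is at most the expected relative entropy of the law of $Y$ given $X_{\le k}$ with respect to any fixed distribution. Take the distribution proportional to $y\mapsto\max_{\nu\in\cQ}\nu(y)$. Every $\nu\in\cQ$ has density at most $\wid(\cQ)$ with respect to it, so $I(X_{\le k};Y)\le\ln\wid(\cQ)$.
\end{proof}

The next lemma provides pools that average to the original transition under \emph{every} weighting that is not too concentrated. Sums of sets are Minkowski sums.

\begin{lemma}\label{lem:pools}
Let $\cE$ be the polytope of a transition with branching $f$ and width at most $w$. Let $0<\gamma\le1\le D$, and put
\[
B=\lceil(f+1)D/\gamma\rceil,\qquad b=\lceil w^2\gamma^{-2}\ln(6D/\gamma)\rceil.
\]
There are interval polytopes $\cE_1,\dots,\cE_B$ with branching at most $b$ and width at most $w$ such that $\TV\big(\sum_i\alpha(i)\cE_i,\;\cE\big)\le3\gamma$ for every distribution $\alpha$ with $\max_i\alpha(i)\le D/B$.
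\end{lemma}

\begin{proof}
Let $l,u$ be the bounds, let $S$ here be the set of the $f$ successors, and let $w_0=u(S)\in[1,w]$. To form a pool, draw $b$ independent states from $u/w_0$. Let $\hat u$ be $w_0$ times their empirical distribution, and put $\hat l(s)=\hat u(s)\,l(s)/u(s)$. The pool has upper bounds $\hat u$ and lower bounds $\hat l/\max\{1,\hat l(S)\}$. It is non-empty, and truncating its upper bounds at $1$ does not change it.

Call the pool \emph{good} for $T\subseteq S$ if $\hat u(T)$, $\hat l(S\setminus T)$ and $\hat l(S)$ are within $\gamma$ of their expectations $u(T)$, $l(S\setminus T)$ and $l(S)$. In this case $\hat l(S)\le1+\gamma$, so the normalisation removes mass at most $\gamma$ from $\hat l$. A good pool $\cE_i$ therefore satisfies $|\overline{\cE_i}(T)-\overline\cE(T)|\le2\gamma$.

Each of the three quantities is an average of $b$ independent variables in $[0,w]$. By Hoeffding's inequality, a pool is bad for $T$ with probability at most $6\exp(-2b\gamma^2/w^2)\le\gamma/(6D)$. Draw $B$ pools independently. By the Chernoff bound, at least $\gamma B/D$ of them are bad for $T$ with probability at most $(e/6)^{\gamma B/D}\le2^{-f-1}$. So with probability at least $1/2$ this happens for no $T$, and we fix such a choice.

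For every $T$ and every admissible $\alpha$, the bad pools have $\alpha$-weight at most $\gamma$. Hence $|\sum_i\alpha(i)\overline{\cE_i}(T)-\overline\cE(T)|\le3\gamma$. By~\eqref{eq:greedy}, for every $v\in[0,1]^S$ the maxima of $\mu\cdot v$ over $\sum_i\alpha(i)\cE_i$ and over $\cE$ differ by at most $3\gamma$. Both sets are convex and $\TV(\mu,\mu')=\max_{v\in[0,1]^S}(\mu-\mu')\cdot v$, so the minimax theorem gives the claim.
\end{proof}

\subsection{Simulating one synchronous step}

We fix the parameters
\[
W=w^{N-1},\qquad k=\lceil54(N-1)^2\tau\ln W\rceil,\qquad\gamma=\frac1{12k},\qquad D=W^k/\gamma,
\]
and choose pools for every transition by Lemma~\ref{lem:pools}. Let $\cE$ be the polytope of a transition of width at most $w$, and let $\cQ$ be a convex compact set of distributions. Consider the following experiment, in which each choice of nature may depend on everything before it.
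\begin{enumerate}
\item An index $A\in\{1,\dots,B\}$ is drawn uniformly.
\item For $t=1,\dots,k$, nature picks a distribution in the pool $\cE_A$, and $X_t$ is drawn from it.
\item Nature picks a distribution in $\cQ$, and $Y$ is drawn from it.
\item An index $J\in\{1,\dots,k\}$ is drawn uniformly. The outcome is $(X_J,Y)$.
\end{enumerate}
Let $\cE\rhd\cQ$ be the set of possible laws of the outcome. It is convex and compact, since the experiment imposes closed convex constraints on the joint law of $(A,X_{\le k},Y)$. The outcome $(x,y)$ has probability at most $\frac1B\sum_i\max_{\mu\in\cE_i}\mu(x)\cdot\max_{\nu\in\cQ}\nu(y)$. Hence
\begin{equation}\label{eq:width}
\wid(\cE\rhd\cQ)\le w\cdot\wid(\cQ).
\end{equation}

\begin{proposition}\label{prop:step}
If $\wid(\cQ)\le W$, then $\He(\cE\rhd\cQ,\;\cE\otimes\cQ)\le3\sqrt{(\ln W)/k}$.
\end{proposition}

\begin{proof}
Put $\kappa=\sqrt{(\ln W)/k}$. Since $\ln W\ge\ln2>2/3$, we have $\sqrt{8\gamma}\le\kappa$.

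First, let $\mu\in\cE$ and $\nu\in\cQ$. By Lemma~\ref{lem:pools} with uniform $\alpha$, there are $\mu_i\in\cE_i$ whose average is within $3\gamma$ of $\mu$ in total variation. If nature always picks $\mu_A$ and $\nu$, the law of the outcome is within $3\gamma$ of $\mu\otimes\nu$. By convexity, every element of $\cE\otimes\cQ$ is within Hellinger distance $\sqrt{6\gamma}\le\kappa$ of $\cE\rhd\cQ$.

Conversely, let $\xi\in\cE\rhd\cQ$. We move from $\xi$ to $\cE\otimes\cQ$ in three steps of length at most $\kappa$.

\emph{Step 1.} Apply Lemma~\ref{lem:decoy} conditionally on each value of $A$ and average. This yields a finitely supported random triple $(A,\mu,\nu)$ with $A$ uniform, $\mu\in\cE_A$ and $\nu\in\cQ$, such that $\xi'=\Ex[\mu\otimes\nu]$ satisfies $\He(\xi,\xi')\le\kappa$.

\emph{Step 2.} We introduce decoys for the other side, which exist only in the analysis. Given the triple, draw $X$ from $\mu$ and $Y_1,\dots,Y_k$ from $\nu$, all independently. Then $\xi'$ is the law of $(X,Y_J)$. For a tuple $y=(y_1,\dots,y_k)$ let $U(y)=\prod_t\max_{\nu\in\cQ}\nu(y_t)$. We have
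\[
\Pr[Y_{\le k}=y\mid A=i]\le U(y)\quad\text{for all }i,\qquad\sum_yU(y)\le W^k.
\]
Call a tuple of positive probability \emph{typical} if $\Pr[Y_{\le k}=y]\ge U(y)/D$. The other tuples have total probability at most $W^k/D=\gamma$. For typical $y$, Bayes' rule gives
\[
\alpha_y(i):=\Pr[A=i\mid Y_{\le k}=y]\le D/B.
\]
The law of $X$ given $Y_{\le k}=y$ lies in $\sum_i\alpha_y(i)\cE_i$. By Lemma~\ref{lem:pools}, it is within total variation $3\gamma$ of some $\mu_y\in\cE$. For the other tuples take any $\mu_y\in\cE$. Let $X'$ have law $\mu_y$ given $Y_{\le k}=y$, and let $\xi''$ be the law of $(X',Y_J)$. Then $\TV(\xi',\xi'')\le4\gamma$, and so $\He(\xi',\xi'')\le\kappa$.

\emph{Step 3.} The law of each $Y_t$ given $Y_{<t}$ lies in $\cQ$, and the law of $X'$ given $Y_{\le k}$ lies in $\cE$. Since $\wid(\cE)\le W$, Lemma~\ref{lem:decoy} with the two sides exchanged places $\xi''$ within distance $\kappa$ of $\cE\otimes\cQ$.
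\end{proof}

\subsection{From steps to formulas}

Errors in Hellinger distance accumulate only with the square root of the number of steps. This is what makes the exponent linear in $h$.

\begin{proposition}\label{prop:values}
Consider two models with the same states, labels and actions, in which nature chooses from compact sets $\cP^{s,a}$ and $\cQ^{s,a}$, respectively. Let $0<\eps\le1/2$, and suppose $\He(\cP^{s,a},\cQ^{s,a})\le\Delta:=\eps/\sqrt{6h}$ for all $s,a$. Then in every state, each of the four values of $\X\varphi$ and of $\varphi_1\U^{\le j}\varphi_2$ with $j\le h$ differs by at most $\eps$ between the models.
\end{proposition}

\begin{proof}
The function $\phi(x)=x+2\eps x(1-x)$ is increasing and $2$-Lipschitz on $[0,1]$. Let $v\in[0,1]^S$ and $\He(\xi,\eta)\le\Delta$, and let $\sigma^2$ be the variance of $v$ under $\xi$. We have $\xi-\eta=2\sqrt\xi(\sqrt\xi-\sqrt\eta)-(\sqrt\xi-\sqrt\eta)^2$. Multiplying by $v-\xi\cdot v$ and applying the Cauchy--Schwarz inequality gives $|\xi\cdot v-\eta\cdot v|\le2\sigma\Delta+\Delta^2$. Therefore
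\begin{equation}\label{eq:phi}
\xi\cdot\phi(v)=\phi(\xi\cdot v)-2\eps\sigma^2\le\phi(\eta\cdot v)+4\sigma\Delta+2\Delta^2-2\eps\sigma^2\le\phi(\eta\cdot v)+3\Delta^2/\eps,
\end{equation}
and $3\Delta^2/\eps=\eps/(2h)$.

Let $v_j$ and $v'_j$ be the value vectors of the two models with $j$ steps to go. We show $v'_j\le\phi(v_j)+j\eps/(2h)$ by induction. For $j=0$, and in states where the formula is already decided, both values are $0$ or both are $1$. Otherwise fix an action. If nature maximises, take an optimal $\xi\in\cQ^{s,a}$ and a nearby $\eta\in\cP^{s,a}$. If nature minimises, take an optimal $\eta$ and a nearby $\xi$. In both cases the induction hypothesis and~\eqref{eq:phi} for $v_{j-1}$ give the inequality for this action. As $\phi$ is increasing, it survives maximising or minimising over the actions. Since $\phi(x)\le x+\eps/2$, we get $v'_j\le v_j+\eps$ for $j\le h$. The other direction is symmetric.
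\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The visible states of $\C$ and their actions are those of the product. Consider an action that combines transitions with polytopes $\cE^{(1)},\dots,\cE^{(N)}$ and branchings $f_1,\dots,f_N$. We replace it by a tree of auxiliary states with one action each. The components $c=1,\dots,N-1$ in turn draw a pool uniformly and then draw $k$ successors from it. Next, component $N$ takes its original transition. Finally, one of the $k$ successors of each component $c<N$ is selected uniformly and independently, which leads to a visible state. Every step has either fixed probabilities or the intervals of a single component, so $\C$ is an IMDP.

\emph{Correctness.} Put $\cQ_N=\cE^{(N)}$ and $\cQ_c=\cE^{(c)}\rhd\cQ_{c+1}$. The possible laws of the next visible state form the set $\cQ_1$. By~\eqref{eq:width}, $\wid(\cQ_c)\le W$ for $c\ge2$. Joint convexity of $\He^2$ gives $\He(\cE\otimes\cQ,\cE\otimes\cQ')\le\He(\cQ,\cQ')$. Applying Proposition~\ref{prop:step} once for each $c<N$, we obtain
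\[
\He\big(\cQ_1,\;\cE^{(1)}\otimes\dots\otimes\cE^{(N)}\big)\le3(N-1)\sqrt{(\ln W)/k}\le1/\sqrt{6\tau}=\eps/\sqrt{6h}.
\]
Proposition~\ref{prop:values} now gives the error bound.

\emph{Complexity.} Component $c$ has at most $3f_cD/\gamma=432k^2W^kf_c$ pools, each of branching at most $b=O(w^2k^4)$. The tree thus has at most $(432k^2W^kb^k)^{N-1}f_1\cdots f_N$ leaves. Its depth is at most $N(k+1)$, and each leaf has at most $k^{N-1}$ outgoing edges. Hence it contributes at most
\[
f_1\cdots f_N\cdot\exp\big(O(Nk\ln(Wk))\big)\le f_1\cdots f_N\cdot w^{O(N^5\tau\log(w\tau))}
\]
edges. Summing $f_1\cdots f_N$ over all tuples of transitions gives $\size{\M_1}\cdots\size{\M_N}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we prove Theorems~\ref{thm:lower} and~\ref{thm:unbounded}. Both components have the states $0,\dots,n$ and start in the unlabelled state $0$. State $i\ge1$ carries the proposition $\mathit{row}_i$ in $\M_1$ and $\mathit{col}_i$ in $\M_2$. For a matrix $G\in\{0,1\}^{n\times n}$ let
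\[
\psi_G\;=\;\mathit{true}\U^{\le h}\bigvee_{G_{ij}=0}(\mathit{row}_i\wedge\mathit{col}_j),
\]
with unbounded until if $h=\infty$. Each of the two settings has one value in which nature minimises. We call one minus this value the \emph{survival value} of $G$. It is a monotone function of $G$. We show that a small implementation computes this function by a small system of monotone equations, and then that no such system exists.

\subsection{From implementations to monotone systems}

\begin{definition}[Monotone system]
A \emph{monotone system} of size $R$ has variables $x_1,\dots,x_R\in[0,1]$ and one equation for each of them. The equation is either $x_v=G_{ij}$ or $x_v=g_v(x_{v'},x_{v''})$, where $g_v\colon[0,1]^2\to[0,1]$ is non-decreasing and has Lipschitz constant less than $1$ for the maximum norm. Cyclic dependencies are allowed.
\end{definition}

For each $G$, the right-hand sides form a monotone contraction $F_G$ with a unique fixed point $x(G)$. Iterating $F_G$ shows that
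\begin{equation}\label{eq:compare}
y\le F_G(y)\ \Rightarrow\ y\le x(G),\qquad\qquad y\ge F_G(y)\ \Rightarrow\ y\ge x(G).
\end{equation}

We first break interval transitions into binary operations. The digit-by-digit recursion and the passage to small integer weights are familiar from monotone circuits for weighted threshold functions~\cite{BW}.

\begin{lemma}\label{lem:circuit}
For a transition with branching $f$ and arbitrary real bounds, the function $v\mapsto\max_{\mu\in\cE}\mu\cdot v$ is computed by an acyclic circuit of $O(f^5)$ binary maxima and binary convex combinations.
\end{lemma}

\begin{proof}
Let $\Phi(c,z)=\max\{x\cdot v\mid0\le x\le c,\ \sum_ix_i=z\}$. Our function is $l\cdot v+\Phi(u-l,1-l(S))$. So it suffices to compute $\Phi(c,z)/z$ for fixed $c\ge0$ and $0<z\le\sum_ic_i$.

Suppose first that $c$ and $z$ are integral with entries at most $f!$. Split each $c_i$ into \emph{coins}: one or two coins of value $1$, according to whether $c_i>0$ is odd or even, together with the doubled coins of $\lceil c_i/2\rceil-1$. The number $0$ has no coins. By induction, each power of two occurs at most twice, and the subset sums of the coins are exactly the integers $0,\dots,c_i$. The maximum defining $\Phi$ is attained at an integral $x$. It is thus the best profit of a set of coins of total value $z$, where a coin of value $a$ belonging to $i$ has profit $av_i$.

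Sort the $O(f^2\log(f+1))$ coins by their values $a_1\le a_2\le\cdots$, and let coin $t$ belong to $i(t)$. The best profit $\Phi_t(y)$ of a subset of the first $t$ coins with total value $y$ satisfies
\[
\Phi_t(y)=\max\{\Phi_{t-1}(y),\ \Phi_{t-1}(y-a_t)+a_tv_{i(t)}\},
\]
where infeasible terms are omitted and $\Phi_t(0)=0$. Only $y\equiv z\pmod{a_t}$ is needed, because the later coins are multiples of $a_t$. Only $0\le y<4fa_t$ is feasible. This leaves at most $4f$ values of $y$ for each $t$. In terms of $\Phi_t(y)/y$, each step is one convex combination and one maximum, so $O(f^4)$ gates suffice.

Now let $(c,z)$ be real. Let $\Gamma$ be the cone of all $(c',z')\ge0$ such that, for every index set $T$, we have $c'(T)\le z'$ if $c(T)\le z$, and $c'(T)\ge z'$ if $c(T)\ge z$. If $T_i$ indexes the $i$ largest entries $v_{(1)}\ge\dots\ge v_{(i)}$ of $v$, then
\[
\Phi(c',z')=\sum_iv_{(i)}\big(\min\{c'(T_i),z'\}-\min\{c'(T_{i-1}),z'\}\big).
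\]
So $\Phi$ is linear on $\Gamma$ for every $v$. The cone is pointed and its constraints have coefficients $0,\pm1$. By Cramer's rule, its extreme rays are spanned by integer vectors with entries at most $f!$. By Carath\'eodory's theorem, $(c,z)$ is a non-negative combination of at most $f+1$ such vectors $(c',z')$. Hence $\Phi(c,z)/z$ is a convex combination, independent of $v$, of the corresponding $\Phi(c',z')/z'$ with $z'>0$.
\end{proof}

\begin{proposition}\label{prop:system}
Let $\C$ be an IMDP with auxiliary states, and let $\zeta>0$. In either setting, there is a monotone system of size $O(hn^2\size\C^5)$ such that $x_1(G)$ is within $\zeta$ of the survival value in $\C$ for all $G$. For $h=\infty$ the size is $O(n^2\size\C^5)$.
\end{proposition}

\begin{proof}
Let $o_s$ be the minimum of $1$ and all $G_{ij}$ such that $s$ carries $\mathit{row}_i$ and $\mathit{col}_j$. Let $\mathcal B_s(v)=\opt_a\max_{\mu\in\cE^{s,a}}\mu\cdot v$, where $\opt$ is $\max$ in the cooperative and $\min$ in the competitive setting. Consider the equations
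\begin{align*}
z_{s,0}&=o_s,\qquad z_{s,j}=\min\{o_s,\mathcal B_s(z_{\cdot,j-1})\}&&\text{for visible $s$ and }1\le j\le h,\\
z_{s,j}&=\mathcal B_s(z_{\cdot,j})&&\text{for auxiliary $s$ and }0\le j\le h.
\end{align*}
For $h=\infty$, omit the first equation and the index $j$. These are the complemented Bellman equations of $\psi_G$. The survival value is therefore the entry of their \emph{greatest} solution for the initial state and $j=h$. We name this variable $x_1$.

Expand the right-hand sides into binary gates by Lemma~\ref{lem:circuit}, with one new variable per gate. This gives the stated size and preserves the greatest solution. Every gate $g$ is monotone and $1$-Lipschitz, so replacing it by $1-\lambda+\lambda g$ with $0<\lambda<1$ yields a monotone system. By~\eqref{eq:compare}, its solution dominates every solution of the unmodified equations. By continuity, each of its limit points as $\lambda\to1$ solves the unmodified equations. It thus converges to the greatest solution. As there are finitely many $G$, one $\lambda$ works for all of them.
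\end{proof}

\subsection{Limits of monotone systems}

A \emph{line} is one of the $n$ rows or $n$ columns. A \emph{pattern} $P$ is a set of lines together with a bit for every cell whose row and column are both in the set. Its size $|P|$ is the number of its lines. We write $Q\preceq P$, and say that $Q$ \emph{occurs} in $P$, if $Q$ is the restriction of $P$ to a subset of its lines. A pattern is used as a matrix by filling all other cells with zeros.

Fix $0<p<q\le1$, a number $0<\rho\le1$ and an integer $\ell\ge1$. We consider two random patterns.
\begin{itemize}
\item $G^-$ has all lines, and its bits are independently $1$ with probability $p$.
\item $G^+$ has each line independently with probability $\rho$, and its bits are independently $1$ with probability $q$.
\end{itemize}
Put
\[
K=\lceil9\ell\ln(2n+1)\rceil,\qquad r=2\ell K,\qquad\chi=\frac{(q-p)^2}{p(1-p)},\qquad\beta=\rho\sqrt{2nr}\,e^{\chi\ell/4}.
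\]
When $\beta$ is small, a small system cannot rank $G^+$ above $G^-$.

\begin{proposition}\label{prop:limit}
Suppose $\beta\le1/2$. For every monotone system of size $R$ there is a number $\theta$ such that
\[
\Pr[x_1(G^-)<\theta]\le Rn^{-\ell}\qquad\text{and}\qquad\Pr[x_1(G^+)>\theta]\le2\beta+2R\beta^{\ell+1}.
\]
\end{proposition}

For the proof, let $\delta=e^{-K/3}\le(2n+1)^{-3\ell}$. The \emph{weight} of a pattern is $\wt(P)=\Pr[P\preceq G^-]$. A family $\cF$ of patterns \emph{forces} $Q$ if
\[
\Pr[\text{no member of $\cF$ occurs in }G^-\mid Q\preceq G^-]\le\delta.
\]
The first step is a weighted sunflower lemma.

\begin{lemma}\label{lem:sunflower}
Let $\cF$ be a family of patterns of size $j$, where $1\le j\le2\ell$, with total weight greater than $r^j$. Then some $Q$ with $|Q|<j$ is forced by $\cF_Q=\{P\in\cF\mid Q\preceq P\}$.
\end{lemma}

\begin{proof}
For $|Q|\le j$ let $\ext(Q)=\sum_{P\in\cF_Q}\wt(P)/\wt(Q)$. The inequality $\ext(Q)>r^{j-|Q|}$ holds for the empty pattern and fails when $|Q|=j$. Take a largest $Q$ that satisfies it, put $d=j-|Q|\ge1$, and condition on $Q\preceq G^-$.

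Colour the lines outside $Q$ independently and uniformly with $K$ colours. For $P\in\cF_Q$, let $E_P$ be the event that $P$ occurs and that its $d$ lines outside $Q$ all have colour $1$. The number $Z$ of these events that hold has mean $\Ex Z=\ext(Q)K^{-d}$.

Fix $P\in\cF_Q$ and $i$ of its lines outside $Q$. Let $Q'$ be the restriction of $P$ to these lines and the lines of $Q$. Consider those $P'\in\cF_Q$ that share with $P$ exactly the lines of $Q'$. Given $E_P$, the event $E_{P'}$ has probability $K^{i-d}\wt(P')/\wt(Q')$ if $Q'\preceq P'$, and probability $0$ otherwise. By the choice of $Q$, we have $\ext(Q')\le r^{-i}\ext(Q)$. Summing over all choices of the shared lines gives
\[
\Ex[Z\mid E_P]\le\sum_{i=0}^d\binom diK^{i-d}r^{-i}\ext(Q)=(1+K/r)^d\,\Ex Z\le3\,\Ex Z.
\]
Thus $\Ex Z^2\le3(\Ex Z)^2$, and so $\Pr[Z>0]\ge1/3$.

The same holds for every colour. Hence there is a fixed colouring for which the success probabilities of the $K$ colours sum to at least $K/3$. For a fixed colouring, different colours depend on disjoint sets of cells outside $Q$ and are independent. All of them fail with probability at most $e^{-K/3}=\delta$.
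\end{proof}

A \emph{table} $t$ assigns a number in $[0,1]$ to each pattern of size at most $2\ell$. For an arbitrary pattern $G$, let
\[
t[G]=\max\{t(P)\mid P\preceq G,\ |P|\le2\ell\},\qquad t^\circ[G]=\max\{t(P)\mid P\preceq G,\ |P|\le\ell\}.
\]
A table is \emph{closed} if $t(Q)\ge\min_{P\in\cF}t(P)$ whenever $\cF$ forces $Q$ and all these patterns have size at most $2\ell$. The constant $1$ is closed, and so is every pointwise infimum of closed tables. Hence there is a least closed table $\cl(t)\ge t$, and $\cl$ is monotone. Closing a table rarely changes it on $G^-$, and large patterns of a closed table rarely matter on $G^+$.

\begin{lemma}\label{lem:negative}
Every table $t$ satisfies $\Pr\big[\cl(t)[G^-]>t[G^-]\big]\le n^{-\ell}$.
\end{lemma}

\begin{proof}
List the patterns of size at most $2\ell$ as follows. If the patterns listed so far force an unlisted pattern, append such a pattern. Otherwise append an unlisted pattern with the largest value of $t$, and call it \emph{free}. The first pattern is free. Let $t^*(Q)$ be the $t$-value of the last free pattern at or before $Q$. Then $t^*\ge t$, and $t^*$ is non-increasing along the list.

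The table $t^*$ is closed. Indeed, let $\cF$ force $Q$ and let $P$ be the last member of $\cF$ in the list. If $Q$ is not after $P$, then $t^*(Q)\ge t^*(P)$. Otherwise no pattern after $P$, up to and including $Q$, is free, and so $t^*(Q)=t^*(P)$. It follows that $\cl(t)\le t^*$.

Let $Q$ be the first listed pattern that occurs in $G^-$, so that $t^*[G^-]=t^*(Q)$. If $Q$ is free, this equals $t(Q)\le t[G^-]$. A given non-free $Q$ is the first to occur with probability at most $\delta\wt(Q)$. The weights of the patterns on one set of lines sum to $1$, so the total probability is at most $\delta(2n+1)^{2\ell}\le n^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem:positive}
If $\beta\le1/2$, every closed table $t$ satisfies
\[
\Pr\big[t[G^+]>t^\circ[G^+]\big]\le2\beta^{\ell+1}\qquad\text{and}\qquad\Pr\big[t[G^+]>t(\emptyset)\big]\le2\beta.
\]
\end{lemma}

\begin{proof}
Call $P$ \emph{critical} if $t(P)>t(Q)$ for all proper restrictions $Q$ of $P$. The critical patterns of size $j\ge1$ have total weight at most $r^j$. Otherwise Lemma~\ref{lem:sunflower} would give a pattern $Q$ forced by critical proper extensions of $Q$, which contradicts closedness.

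We have $\Pr[P\preceq G^+]=\rho^{|P|}\wt_q(P)$, where $\wt_q$ is the weight with $q$ in place of $p$. A set of $j\le2\ell$ lines has at most $j^2/4\le j\ell/2$ cells. Since $q^2/p+(1-q)^2/(1-p)=1+\chi$, the sum of $\wt_q(P)^2/\wt(P)$ over all patterns of size $j$ is at most $(2n)^je^{\chi j\ell/2}$. By the Cauchy--Schwarz inequality, some critical pattern of size $j$ occurs in $G^+$ with probability at most
\[
\rho^j\,\big(r^j\big)^{1/2}\big((2n)^je^{\chi j\ell/2}\big)^{1/2}=\beta^j.
\]
A smallest pattern that attains the maximum $t[G^+]$ is critical. It has size greater than $\ell$ in the first event, and size at least $1$ in the second. Summing over $j$ gives both bounds.
\end{proof}

In an acyclic circuit one would now build tables gate by gate. To handle cycles, we obtain all of them at once as a fixed point.

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Given tables $t_1,\dots,t_R$, define tables $\tilde t_1,\dots,\tilde t_R$ as follows. For an equation $x_v=G_{ij}$, let $\tilde t_v(P)$ be $1$ if $P$ has the cell $(i,j)$ with bit $1$, and $0$ otherwise. For an equation $x_v=g_v(x_{v'},x_{v''})$, let $\tilde t_v(P)=g_v(t^\circ_{v'}[P],t^\circ_{v''}[P])$. The map $(t_v)_v\mapsto(\cl(\tilde t_v))_v$ is monotone on a complete lattice. By the Knaster--Tarski theorem, we may choose the tables so that $t_v=\cl(\tilde t_v)$ for all $v$. Put $\theta=t_1(\emptyset)$.

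For a pattern $G$ let $y_v(G)=t_v^\circ[G]$. We claim that
\begin{equation}\label{eq:local}
\tilde t_v[G]=F_G(y(G))_v.
\end{equation}
This is clear for the equations $x_v=G_{ij}$. For the others, ``$\le$'' follows from monotonicity of $g_v$. For ``$\ge$'', restrict $G$ to the at most $2\ell$ lines of two patterns that attain $t^\circ_{v'}[G]$ and $t^\circ_{v''}[G]$.

By Lemma~\ref{lem:negative}, except with probability $Rn^{-\ell}$, every $v$ satisfies $y_v(G^-)\le t_v[G^-]\le\tilde t_v[G^-]$. Then \eqref{eq:local} and~\eqref{eq:compare} give $x_1(G^-)\ge y_1(G^-)\ge\theta$.

By Lemma~\ref{lem:positive}, except with probability $2\beta+2R\beta^{\ell+1}$, we have $t_1[G^+]\le\theta$, and every $v$ satisfies $y_v(G^+)=t_v[G^+]\ge\tilde t_v[G^+]$. Then \eqref{eq:local} and~\eqref{eq:compare} give $x_1(G^+)\le y_1(G^+)\le\theta$.
\end{proof}

\subsection{The hard components}

Let $\eps\le1/24$ and $\tau=h/\eps^2\le n^{1/5}$, so that $\tau\ge576$. We set
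\[
p=1-\frac1{2h},\qquad q=p+\frac{12\eps}h,\qquad m=\lceil3\tau\ln n\rceil,\qquad\rho=\frac{2m}n,\qquad\ell=\Big\lceil\frac{\tau\ln n}{6000}\Big\rceil.
\]
Let $d(G)$ be the largest fraction of ones in an $m\times m$ submatrix of $G$. All estimates below are for $n\to\infty$ and are uniform in $h$ and $\eps$.

\begin{lemma}\label{lem:density}
With probability $1-o(1)$, we have $d(G^-)\le p+\eps/h$. With probability $1-o(1)$, the pattern $G^+$ has at least $m$ rows and $m$ columns, and $d(G^+)\ge q-\eps/h$.
\end{lemma}

\begin{proof}
A fixed $m\times m$ submatrix of $G^-$ has $m^2/(2h)$ zeros in expectation. Its density exceeds $p+\eps/h$ only if it has fewer than $1-2\eps$ times that many. By the Chernoff bound, this has probability at most $\exp(-m^2/\tau)\le n^{-3m}$. There are at most $n^{2m}$ submatrices.

The pattern $G^+$ has at least $m$ rows and $m$ columns except with probability $2e^{-m/4}$. The density on its first $m$ rows and columns has mean $q$ and variance at most $1/(2hm^2)$. By Chebyshev's inequality, it is below $q-\eps/h$ with probability at most $\tau/(2m^2)\le1/m$.
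\end{proof}

We say that a monotone system \emph{separates} if there are numbers $\theta^-<\theta^+$ such that each of the events $x_1(G^-)\le\theta^-$ and $x_1(G^+)\ge\theta^+$ has probability at least $1/2$.

\begin{lemma}\label{lem:separate}
For large $n$, every separating system has size greater than $n^{\ell/20}$.
\end{lemma}

\begin{proof}
Since $p(1-p)\ge1/(4h)$, we have $\chi\le576/\tau\le1$. Hence $\chi\ell\le1+(\ln n)/10$ and $e^{\chi\ell/4}\le2n^{1/40}$. Moreover, $m=O(n^{1/5}\ln n)$ and $r=O(n^{2/5}\ln^3n)$. It follows that
\[
\beta=O\big(n^{1/5+1/5-1/2+1/40}\ln^{5/2}n\big)=O\big(n^{-3/40}\ln^{5/2}n\big),
\]
so $\beta\le n^{-1/20}$ for large $n$. If $R\le n^{\ell/20}$, both probabilities in Proposition~\ref{prop:limit} are less than $1/2$. For a separating system this implies $\theta^+\le\theta\le\theta^-$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
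In both components, every state has one transition, which leads to each of $1,\dots,n$ with the interval $[0,1/m]$. The width is $n/m\le n/2$. The corners are the uniform distributions on $m$ states. So in each step of the product, nature can avoid the zeros of $G$ with probability $d(G)$ and no more. The survival value of the product is therefore $d(G)^h$.

Let $\C$ be an $(h,\eps)$-implementation in either setting. Proposition~\ref{prop:system} with $\zeta=\eps$ gives a system of size $O(n^3\size\C^5)$ with $|x_1(G)-d(G)^h|\le2\eps$ for all $G$. Since $p^{h-1}\ge1/2$, we have
\[
(q-\eps/h)^h-(p+\eps/h)^h\ge hp^{h-1}\cdot10\eps/h\ge5\eps.
\]
By Lemma~\ref{lem:density}, the system separates. Lemma~\ref{lem:separate} and $\ell\to\infty$ give $\size\C\ge n^{\ell/200}=n^{\Omega(\tau\log n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Define $p,q,m,\rho,\ell$ as above, but from $\eps_0=1/24$ and $h_0=\lfloor n^{1/5}/576\rfloor$ in place of $\eps$ and $h$. Then $q=1$ and $\ell=\Theta(n^{1/5}\ln n)$. By Lemma~\ref{lem:density}, with probability $1-o(1)$ we have $d(G^+)=1$ and $d(G^-)\le1-11/(24h_0)\le1-1/n$.

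In both components, every state moves to $0$ with the fixed probability $1-1/n$, and to each of $1,\dots,n$ with the interval $[0,1/(nm)]$. The width is less than $1+1/m\le2$. In the product, the least probability of hitting a zero of $G$ in one step is $(1-d(G))/n^2$. For $h\in\{n^4,\infty\}$, the survival value is thus $1$ if $d(G)=1$, and at most $e^{-n}$ if $d(G)\le1-1/n$.

Let $\C$ be an $(h,\eps)$-implementation, and fix $\zeta>0$ with $\eps+\zeta<1/2$. For large $n$, the system of Proposition~\ref{prop:system} separates and has size $O(n^6\size\C^5)$. Lemma~\ref{lem:separate} gives $\size\C\ge n^{\ell/200}\ge2^{n^{1/5}}$.
\end{proof}

\section{Conclusion}

We have measured the cost of expressing synchronised uncertainty by intervals and auxiliary states. For a fixed number of components and fixed width, step bound and error, it is a constant factor. For two components in the range of Corollary~\ref{cor:tight}, this factor is $w^{\Theta(h\log w/\eps^2)}$. For unbounded until, the cost can be exponential in a power of the number of states, already at width two. The bounds are the same whether scheduler and nature cooperate or compete.

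Several questions remain. First, when the width is small compared with $h/\eps^2$, our bounds do not match, although Theorem~\ref{thm:unbounded} shows that the overhead is still exponential in a power of $h$. Second, we have not optimised the dependence on the number of components. Third, the pools are obtained by random sampling and the constants are large. It would be useful to know how many pools and decoys are needed on models from practice.

\end{document}
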